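# Near-1/T Last-Iterate Convergence of CFR⁺ in Solving Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation CFR⁺ (RTCFR⁺) seeks a Nash equilibrium of an extensive-form game by running CFR⁺ on a sequence of perturbed regularized games. Its known analysis is asymptotic, treats one game of the sequence, and leaves three parameters to be tuned. We give an automatic rule for choosing the sequence. In every two-player zero-sum game with $n$ sequences, the profile played after $T$ tree traversals then has exploitability $\mathrm{poly}(n)\log T/T$, for every $T$. The bound contains no condition number and needs no assumption on the equilibria. The same run also converges linearly. The algorithm uses no step size, prediction or running average.

The main idea is to let the trembles hold almost all of the current strategy, so that the perturbed game becomes a trust region. The analysis rests on a new property of CFR⁺: its regret is controlled by the variation of the losses around any fixed vector. This property also gives the original RTCFR⁺, with inherited regrets and a suitable randomized schedule, an expected last-iterate rate of $\tilde O(1/\sqrt T)$.

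## 1 Introduction

Extensive-form games (EFGs) model sequential interaction under imperfect information. Large zero-sum EFGs are usually solved by Counterfactual Regret Minimization (CFR) [Zinkevich et al., 2007], and in particular by CFR⁺ [Tammelin, 2014]. CFR⁺ runs Regret Matching⁺ (RM⁺) at each information set (infoset) and needs no step size. Its guarantee is an $O(1/\sqrt T)$ rate of convergence to a Nash equilibrium (NE), and it applies only to the average strategy.

To avoid averaging, Meng et al. [2023] proposed RTCFR⁺. It adds a penalty of weight $\mu$ around a reference strategy, forces every action to have probability at least $\gamma$, and moves the reference every $T_u$ iterations. They proved that the last iterate of CFR⁺ converges in each fixed game of this kind, and they observed fast convergence of the whole procedure. Their theorem gives no last-iterate rate and does not cover finite epochs. They left the automatic choice of $\gamma$, $\mu$ and $T_u$ open.

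Later work on regret matching gives best-iterate rates, and linear last-iterate rates in matrix games with game-dependent constants (Appendix A). Such constants can be arbitrarily bad among games of one size. This leaves the following question.

> *Can CFR⁺, without tuning, have a fast last-iterate rate in every zero-sum EFG, with a constant that depends only on the size of the game?*

We show that it can. Theorem 4.1 gives the rate $\mathrm{poly}(n)\log T/T$ at every iterate, which is faster in $T$ than the classical guarantee for the average strategy. The theorem also holds for nonlinear monotone games with any number of players.

The proof overcomes two obstacles. First, near an equilibrium the losses are almost constant but they are not small, so the usual regret bound does not improve. We prove that CFR⁺ pays only for the deviations from a constant loss (Theorem 4.2). Second, each regularized game must be solved at a speed that does not depend on how rarely an infoset is reached. We obtain this by turning the trembles into a shrinking neighborhood of the current strategy. Inside it, CFR⁺ started from zero regrets halves a computable residual in polynomially many iterations (Lemma 4.5).

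## 2 Preliminaries

**Extensive-form games.** Games are finite and have perfect recall. We pool the infosets of all players. A *sequence* is a pair $(I,a)$ with $a\in A(I)$, and $n$ is the number of sequences. The set $C(I,a)$ contains the next infosets of the same player after $(I,a)$. We write $J\succeq I$ if $J=I$ or $J$ is a later infoset of that player.

A behavioral profile $\hat\sigma$ has sequence form $x=x(\hat\sigma)\in[0,1]^n$, given by $x(I,a)=x_I\hat\sigma(I,a)$. Here $x_I$ is the value of $x$ at the parent sequence of $I$, or $1$ if there is none. These vectors form a polytope $\mathcal X$. For $J\succeq I$, let $\pi^{\hat\sigma}(I,J)$ be the product of the owner's action probabilities from $I$ to $J$. We write $v(I)$ for the slice of a vector $v$ at $I$, and $v^\pm=\max(\pm v,0)$. Unmarked norms are Euclidean.

**Nash equilibrium.** Let $F(x)\in\mathbb R^n$ collect the gradients of the players' losses with respect to their own sequences. We assume that, for some $L\ge1$ and all $x,y\in\mathcal X$,

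$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F(x)\|\le L. \tag{1}$$

Define $\mathrm{gap}(x)=\max_{y\in\mathcal X}\langle F(x),x-y\rangle$. The NE set $\mathcal X^*=\{x:\mathrm{gap}(x)=0\}$ is nonempty.

In a two-player zero-sum EFG with payoffs in $[-1,1]$, the map $F$ is affine with a skew-symmetric linear part. Then (1) holds with $L=n$, and the gap is the exploitability. The gap is also a maximum of finitely many affine functions. By the error bound of Hoffman [1952], there is therefore a game-dependent $\kappa\ge2$ with

$$\mathrm{dist}(x,\mathcal X^*)\le\kappa\,\mathrm{gap}(x)\quad\text{for all }x\in\mathcal X. \tag{2}$$

Throughout, $a\lesssim b$ means $a\le Kb$ for a universal polynomial $K$ in $n$ and $L$. For example, (1) gives $|\mathrm{gap}(x)-\mathrm{gap}(y)|\lesssim\|x-y\|$.

**Perturbed EFGs.** *Trembles* are numbers $\gamma(I,a)\ge0$ with *free mass* $\phi_I=1-\sum_a\gamma(I,a)>0$. The perturbed game allows the profiles $\hat\sigma\ge\gamma$. Each has the form
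$$\hat\sigma(I)=\gamma(I)+\phi_I\sigma(I)$$
for a unique profile $\sigma$, its *free part*.

**Counterfactual regrets.** For a loss vector $\ell$ and a profile $\hat\sigma$, define recursively
$$u^{\hat\sigma}(I,a)=\ell(I,a)+\sum_{J\in C(I,a)}U^{\hat\sigma}(J),\qquad U^{\hat\sigma}(I)=\langle\hat\sigma(I),u^{\hat\sigma}(I)\rangle .$$
The instantaneous regret is
$$m[\sigma,\ell](I,a)=\langle\sigma(I),u^{\hat\sigma}(I)\rangle-u^{\hat\sigma}(I,a).$$
Its slice at $I$ is orthogonal to $\sigma(I)$. It is linear in $\ell$ with coefficients in $[-1,1]$, so $\|m[\sigma,\ell]\|_\infty\le\|\ell\|_1$.

Unrolling the recursion gives the standard decomposition: for $\hat\sigma,\hat\tau\ge\gamma$,

$$U^{\hat\sigma}(I)-U^{\hat\tau}(I)=\sum_{J\succeq I}\pi^{\hat\tau}(I,J)\,\phi_J\,\langle\tau(J),m[\sigma,\ell](J)\rangle. \tag{3}$$

Summing over the infosets without a parent, with $x=x(\hat\sigma)$ and $y=x(\hat\tau)$, gives

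$$\langle\ell,x-y\rangle=\sum_I y_I\phi_I\langle\tau(I),m[\sigma,\ell](I)\rangle. \tag{4}$$

We write $M[\hat\sigma,\ell](I,a)=U^{\hat\sigma}(I)-u^{\hat\sigma}(I,a)$ for the regret in the unperturbed game. For $\gamma=0$, (4) reads $\langle\ell,x-y\rangle=\langle y,M\rangle$. In particular $\langle x,M\rangle=0$.

**CFR⁺.** Given losses $\ell^t$, CFR⁺ plays $\hat\sigma^t$ and updates

$$m^t=m[\sigma^t,\ell^t],\qquad \theta^{t+1}=(\theta^t+m^t)^+,\qquad \sigma^{t+1}(I)=\frac{\theta^{t+1}(I)}{\|\theta^{t+1}(I)\|_1}. \tag{5}$$

If $\theta^{t+1}(I)=0$, the strategy at $I$ is left unchanged. Initially $\theta^1(I)$ is a nonnegative multiple of $\sigma^1(I)$. This is the simultaneous update analyzed by Meng et al. [2023], with trembles allowed to depend on the action. We write $x^t=x(\hat\sigma^t)$.

## 3 Problem Statement

For a reference $r\in\mathcal X$ and a weight $\mu>0$, the regularized game has losses
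$$F_{\mu,r}(x)=F(x)+\mu(x-r).$$
Its NE $p=P_\mu(r)$ is the unique point of $\mathcal X$ with $\langle F_{\mu,r}(p),y-p\rangle\ge0$ for all $y\in\mathcal X$. By (1),

$$\mu\|x-p\|^2\le\langle F_{\mu,r}(x),x-p\rangle\quad\text{for all }x\in\mathcal X. \tag{6}$$

The map $P_\mu$ is 1-Lipschitz and its fixed points are $\mathcal X^*$ [Rockafellar, 1976].

An *epoch* runs (5) with $\ell^t=F_{\mu,r}(x^t)$ and fixed $\gamma,\mu,r$. RTCFR⁺ uses equal trembles that tend to zero. It takes the last iterate of each epoch as the next reference and passes the regrets on. The constants in its analysis contain $\gamma^{-2H}$, where $H$ is the depth of the game, so they deteriorate from one epoch to the next.

Our goal is to choose the trembles, references and epoch lengths from observable quantities. We want a bound on the gap in the original game at every iteration, with all inner iterations counted.

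## 4 Last-Iterate Convergence Rates of CFR⁺

We take $\mu=1$ and write $F_r=F_{1,r}$ and $P=P_1$. Another weight amounts to replacing $F$ by $F/\mu$, which affects only the constants.

**The residual.** For $x=x(\hat\sigma)$ and $M=M[\hat\sigma,\ell]$, define

$$R(\hat\sigma,\ell)^2=\sum_{s:\,M_s\ge-x_s}M_s^2+\sum_{s:\,M_s<-x_s}x_s|M_s|, \tag{7}$$

where $s$ ranges over sequences. Put $R_r(\hat\sigma)=R(\hat\sigma,F_r(x))$. The residual in the original game is $R(\hat\sigma)=R(\hat\sigma,F(x))=R_x(\hat\sigma)$.

**Trembles as a trust region.** An epoch that starts at $\hat\sigma$, with $x=x(\hat\sigma)$, uses

$$\varrho=2R_r(\hat\sigma),\qquad \gamma(I,a)=\Big(\hat\sigma(I,a)-\frac{\varrho}{x_I}\Big)^+, \tag{8}$$

with $\varrho/0=\infty$. Thus each sequence releases probability at most $\varrho$, and CFR⁺ reallocates what is released. An infoset with $x_I\le\varrho$ is entirely free.

**Algorithm 1: Trust-Region RTCFR⁺.** Start from the uniform profile $\hat\sigma$ and repeat the following *phase*.

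1. Set $z_0\leftarrow x(\hat\sigma)$ and $\varepsilon\leftarrow R(\hat\sigma)$. If $\varepsilon=0$, keep this profile forever.
2. For $j=0,1,2,\dots$:
   - Set $r\leftarrow\big(2z_0+j\,x(\hat\sigma)\big)/(j+2)$.
   - While $R_r(\hat\sigma)>\varepsilon/(j+2)^2$, run one epoch. That is, set $\varrho$ and $\gamma$ by (8), set $\theta\leftarrow0$, and let $\sigma$ be the free part of $\hat\sigma$. Then iterate (5) with losses $F_r$ until $R_r(\hat\sigma)\le\varrho/4$.
   - If $R(\hat\sigma)\le\varepsilon/2$, end the phase.

The played profile changes only through (5). A *traversal* is one evaluation of $F$ together with $O(n)$ arithmetic operations. An update or a test takes $O(1)$ traversals. Let $x^{(T)}$ be the sequence form of the current profile after $T$ traversals.

**Theorem 4.1** (Proof is in Appendix B). *There is a universal polynomial $K=K(n,L)$ such that, in every game satisfying (1) and for every $T\ge1$, Algorithm 1 has*
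$$\mathrm{gap}(x^{(T)})\le K\,\frac{\log(T+1)}{T}.$$
*If (2) holds, then $x^{(T)}$ converges to a single NE, and also*
$$\mathrm{gap}(x^{(T)})\le K\,2^{-T/(K\kappa\log\kappa)}.$$
*Both conclusions hold in every two-player zero-sum EFG with payoffs in $[-1,1]$, with $K$ polynomial in $n$ alone.*

**Proof sketch of Theorem 4.1.** The proof has three steps. The first concerns CFR⁺ against arbitrary losses. Define the *balance* of the trembles as
$$B(\gamma)=\max\big\{\pi^{\hat\tau}(I,J)\,\phi_J/\phi_I:\ J\succeq I,\ \hat\tau\ge\gamma\big\}\ge1 .$$
Without trembles, $B=1$.

**Theorem 4.2** (Variation bound; proof is in Appendix C). *Run (5) on any losses $\ell^1,\dots,\ell^T$. For every vector $\bar\ell$ and every infoset $I$,*
$$\|\theta^{T+1}(I)\|-\|\theta^1(I)\|\le50\,n^5B(\gamma)\Big(\max_s m^1_s+\sqrt{\textstyle\sum_{t=1}^T\|\ell^t-\bar\ell\|_1^2}\Big).$$

The algorithm does not know $\bar\ell$. The bound involves neither the gaps between action values nor a minimum reach probability.

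The second step applies this bound with $\bar\ell$ equal to the loss at the regularized equilibrium. It uses two lemmas.

**Lemma 4.3** (Proof is in Appendix D.1). *For $x=x(\hat\sigma)$:*

- *(a) $\|x-P(r)\|\le\sqrt2\,R_r(\hat\sigma)$.*
- *(b) $\mathrm{gap}(x)\le\sqrt n\,R(\hat\sigma)$.*
- *(c) $|R(\hat\sigma,\ell)-R(\hat\sigma,\ell')|\le n\|\ell-\ell'\|$.*

**Lemma 4.4** (Proof is in Appendix D.2). *Let $\varrho>0$ and $\gamma$ be given by (8). Put $p=P(r)$ and $\bar\ell=F_r(p)$.*

- *(a) If $\hat\tau\ge\gamma$ and $y=x(\hat\tau)$, then $\|y-x\|_\infty\le n\varrho$, and $y_I\phi_I\le2n\varrho$ for all $I$.*
- *(b) $B(\gamma)\le4n$.*
- *(c) Some $\hat\sigma^*\ge\gamma$ has $x(\hat\sigma^*)=p$ and, for the loss $\bar\ell$, minimizes $U(I)$ over all behavioral profiles at every $I$.*
- *(d) The first regrets of the epoch satisfy $\max_s m^1_s\le2\varrho$.*

The usual $O(\sqrt T)$ regret bound would now give $\sum_t\|x^t-p\|^2\lesssim\varrho\sqrt T$, which is useful only for $T$ of order $\varrho^{-2}$. Theorem 4.2 gives $\sum_t\|x^t-p\|^2\lesssim\varrho^2$. The length of an epoch is then bounded independently of the accuracy already reached.

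**Lemma 4.5** (Proof is in Appendix D.3). *From any profile and any reference with $R_r(\hat\sigma)>0$, an epoch of Algorithm 1 ends after $\lesssim1$ iterations.*

In the third step, logarithmically many epochs evaluate $P(r)$ to the required accuracy. The references then follow an inexact Halpern iteration, which gives the two rates.

**RTCFR⁺ with inherited regrets.** Theorem 4.2 also gives a rate for the original algorithm, in which regrets are never reset and each reference is the last iterate. Only the schedule has to be chosen.

**Theorem 4.6** (Proof is in Appendix E). *Assume (1). Fix $N\ge1$ and put $T=(N+1)4^N$. Run RTCFR⁺ with $\gamma=0$ from zero regrets, with the uniform profile as the first iterate and the first reference. In epoch $j=0,\dots,N$, use the weight $\mu_j=2^{j-N}$ and an independent, uniformly random number of updates in $\{0,\dots,4^N-1\}$. This takes at most $T$ updates, and the final iterate $x$ satisfies*
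$$\mathbb E[\mathrm{gap}(x)]\lesssim\frac{\log^3T}{\sqrt T}.$$

**Discussions.** Firstly, Algorithm 1 is given none of $L$, $\kappa$ or $T$. The trembles and epoch lengths come from the residual, and any fixed weight works.

Secondly, Meng et al. [2023] observed that resetting the regrets prevents convergence in their experiments. With tiny trembles, a reset lets the strategy jump across the whole polytope. With (8), it can move by at most $n\varrho$ in each coordinate, so the reset is harmless.

Thirdly, the polynomial $K$ has a large degree that we have not optimized, and we report no experiments. Algorithm 1 is a solver in which the players share the scalar residuals. Theorem 4.6 needs no such sharing, but it bounds only the final iterate, in expectation.

## 5 Conclusions

With a suitable sequence of perturbed regularized games, CFR⁺ has last-iterate rate $\mathrm{poly}(n)\log T/T$ in every two-player zero-sum EFG, without tuning. The two ingredients are a variation bound for CFR⁺ and the use of trembles as a trust region. It remains open to remove the logarithm, to find the true dependence on $n$, and to cover alternating updates.

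## A Related Work

**Last-iterate results for CFR.** Reward transformation was developed by Perolat et al. [2021], Liu et al. [2023] and Abe et al. [2024]. Liu et al. obtain an $\tilde O(1/T)$ last-iterate rate for dilated optimistic mirror descent, and a $T^{-1/4}$ best-iterate rate for their CFR variant. Neither algorithm uses regret matching.

The closest work is Meng et al. [2023]. We take from it the framework and the idea of comparing instantaneous regrets with those at the regularized equilibrium. Ren et al. [2025] propose adaptive rules for that framework. Their convergence theorem for the original game assumes that each regularized game is solved exactly.

**Fast regret matching.** In matrix games, Cai et al. [2025a] prove $T^{-1/2}$ best-iterate rates for smoothed RM⁺ variants with step sizes, and game-dependent linear rates under restarts. Zhang et al. [2025] give a scale-invariant predictive method with a $1/T$ average rate and a $T^{-1/2}$ best-iterate rate. Their extension to CFR assumes an equilibrium that reaches every infoset. Sullins and Kash [2026] and Nguyen et al. [2026] prove related rates and asymptotic last-iterate convergence. Li and Huang [2026a,b] prove local linear rates in matrix games under conditions on the limit.

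Farina et al. [2023] obtain a near-$1/T$ average rate in EFGs using a step size and approximate fixed-point computations. For linear utilities, Cai et al. [2025b] convert average rates into last-iterate rates by playing the running average. Apart from that reduction, we know of no earlier last-iterate rate for a regret-matching method in all zero-sum EFGs that is free of condition numbers.

**Techniques.** Variation bounds were obtained for other learners by Hazan and Kale [2010]. Burch et al. [2019] showed that a CFR⁺ step improves the strategy against the current loss. Quantitative forms on simplices, including the link to regret growth in Lemma C.1, appear in Anagnostides et al. [2025] and Dewasurendra and Jayawardhana [2026].

CFR⁺ with general lower bounds on action probabilities is due to Farina et al. [2017]. Box-shaped trust regions are classical [Marsten et al., 1975]. Our outer loop is that of Halpern [1967], with the weights and difference argument of Sabach and Shtern [2017]. Diakonikolas [2020] studied it with inexact proximal steps. Restarting under an error bound follows Gilpin et al. [2012] and Lu and Yang [2024]. The doubling weights in Theorem 4.6 adapt recursive regularization [Allen-Zhu, 2018; Chen and Luo, 2024].

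## B Proof of Theorem 4.1

**One phase.** Fix a phase with $\varepsilon>0$, and let $D=\mathrm{dist}(z_0,\mathcal X^*)$. Let $\hat\sigma_j$ be the profile at the start of step $j$, with sequence form $z_j$. The reference of that step is
$$r_j=z_0+\tfrac{j}{j+2}(z_j-z_0).$$
Each epoch at least halves $R_{r_j}$, so the while loop ends by Lemma 4.5. Lemma 4.3(a) gives
$$\|z_0-P(z_0)\|\le\sqrt2\,\varepsilon,\qquad \|z_{j+1}-P(r_j)\|\le e_j:=\frac{\sqrt2\,\varepsilon}{(j+2)^2}.$$
Note that $\sum_je_j\le\varepsilon$.

Let $x^*$ be the NE nearest to $z_0$. Since $P$ is 1-Lipschitz and fixes $x^*$,
$$\|z_{j+1}-x^*\|\le\max\{D,\|z_j-x^*\|\}+e_j .$$
Hence $\|z_j-z_0\|\le2D+\varepsilon$. Comparing $P(r_j)$ with $P(z_0)$ also gives
$$\|z_{j+1}-z_0\|\le e_j+\|r_j-z_0\|+\sqrt2\,\varepsilon\le\|z_j-z_0\|+2\varepsilon .$$
Therefore
$$\|z_j-z_0\|\le b_j:=2\min\{(j+1)\varepsilon,\ D+\varepsilon\}.$$
The numbers $b_j$ are nondecreasing and at least $2\varepsilon$.

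For $j\ge1$ we have
$$r_j-r_{j-1}=\tfrac{j}{j+2}(z_j-z_{j-1})+\tfrac{2}{(j+1)(j+2)}(z_{j-1}-z_0)$$
and $\|z_{j+1}-z_j\|\le\|r_j-r_{j-1}\|+e_j+e_{j-1}$. Put $\Delta_j=(j+1)(j+2)\|z_{j+1}-z_j\|$. Then $\Delta_0\le4\varepsilon$ and
$$\Delta_j\le\Delta_{j-1}+2b_j+4\varepsilon\le\Delta_{j-1}+4b_j .$$
So $\Delta_j\le4(j+1)b_j$, and
$$\|z_j-r_j\|\le\frac{2b_j}{j+2},\qquad \|z_{j+1}-r_j\|\le\frac{6b_j}{j+2}.$$
Lemma 4.3(c) now yields

$$R(\hat\sigma_{j+1})\le\frac{\varepsilon}{(j+2)^2}+n\|z_{j+1}-r_j\|\le\frac{7nb_j}{j+2}. \tag{9}$$

This has three consequences.

1. The phase ends no later than the first $j$ with $j+2\ge28n(1+D/\varepsilon)$.
2. We have $R(\hat\sigma_j)\le14n\varepsilon$ for all $j$, and so $R_{r_j}(\hat\sigma_j)\le18n\varepsilon$ by Lemma 4.3(c). Step $j$ therefore has at most $1+\log_2(18n(j+2)^2)$ epochs.
3. Every epoch of step $j$ starts with residual at most $18n\varepsilon$. By Lemmas 4.3(a) and 4.4(a), all its iterates are within distance $\lesssim\varepsilon$ of $P(r_j)$, and hence of $z_j$. Lemma 4.3(b) gives $\mathrm{gap}(z_j)\lesssim\varepsilon$. So every profile of the phase has gap $\lesssim\varepsilon$.

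By the first two consequences and Lemma 4.5, the number of traversals in the phase is

$$\lesssim(1+D/\varepsilon)\log(2+D/\varepsilon). \tag{10}$$

**All phases.** Let $\varepsilon_k$ and $D_k$ belong to phase $k\ge0$. Then $\varepsilon_{k+1}\le\varepsilon_k/2$ and $D_k\le\sqrt n$. Lemma 4.3(c) with $\ell'=0$ gives $\varepsilon_0\le nL$. If some $\varepsilon_k=0$, the profile is an NE from then on. Otherwise, suppose that traversal $T$ belongs to phase $k$, so that $\mathrm{gap}(x^{(T)})\lesssim\varepsilon_k$.

Put $H_i=2nL/\varepsilon_i$. Then $1+D_i/\varepsilon_i\le H_i$, and $H_i$ at least doubles with each phase. Summing (10) gives $T\lesssim H_k\log(1+H_k)$. If $H_k\ge T$, then $\varepsilon_k\lesssim1/T$. If $H_k<T$, then $T\lesssim H_k\log(1+T)$. In both cases $\varepsilon_k\lesssim\log(T+1)/T$, which proves the first bound.

Under (2), Lemma 4.3(b) gives $D_i\le\kappa\sqrt n\,\varepsilon_i$. So (10) gives $T\lesssim(k+1)\kappa\log\kappa$. Together with $\varepsilon_k\le2^{-k}nL$, this proves the second bound.

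Finally, every profile of phase $k$ is within distance $\lesssim D_k+\varepsilon_k\lesssim\kappa\varepsilon_k$ of the first profile of that phase. These distances are summable, so $x^{(T)}$ is a Cauchy sequence. Its limit has gap zero. ∎

## C Proof of Theorem 4.2

Write
$$d^t=\theta^{t+1}-\theta^t,\qquad q_I^t=\langle d^t(I),m^t(I)\rangle,\qquad g_I^t=\langle\sigma^{t+1}(I),m^t(I)\rangle .$$

**Lemma C.1.** *At every infoset,*
$$\max\{\|d^t(I)\|^2,\|m^t(I)^+\|^2\}\le q_I^t\le\|\theta^{t+1}(I)\|^2-\|\theta^t(I)\|^2\le2q_I^t .$$
*If $\theta^{t+1}(I)\ne0$ and $v\perp\sigma^t(I)$, then*
$$\langle\sigma^{t+1}(I),v\rangle=\langle d^t(I),v\rangle/\|\theta^{t+1}(I)\|_1 .$$
*Finally, $0\le\|\theta^{t+1}(I)\|-\|\theta^t(I)\|\le2\sqrt n\,g_I^t$.*

*Proof.* Drop $I$ and $t$, and write $\theta'=\theta+d$. The first inequality holds coordinatewise because $d=\max(m,-\theta)$.

We have $d=m$ on the support of $\theta'$, and $\theta\perp m$. Hence $\langle\theta',d\rangle=\langle\theta',m\rangle=q$, and
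$$\|\theta'\|^2-\|\theta\|^2=2q-\|d\|^2\in[q,2q].$$

The identity follows from $\theta\perp v$. If $\theta'\ne0$, it gives $g=q/\|\theta'\|_1$, and so $\|\theta'\|-\|\theta\|\le2q/\|\theta'\|\le2\sqrt n\,g$. If $\theta'=0$, then $\theta=0$, the strategy is unchanged, and $g=0$. ∎

We will bound $\sum_tg_I^t$ by the total improvement of the profile against $\bar\ell$. Infosets with small regret vectors can move erratically, so the analysis replaces their strategies by best responses.

Put $\xi_t=\|\ell^t-\bar\ell\|_1$ and $B=B(\gamma)$. Fix any $E>0$ with $E^2\ge\sum_t\xi_t^2$. Let $\bar m^t=m[\sigma^t,\bar\ell]$, so that $\|m^t-\bar m^t\|_\infty\le\xi_t$. All values $u$ and $U$ below are computed with $\bar\ell$.

Fix $I$ and define $V(\sigma)=U^{\hat\sigma}(I)/\phi_I$. By (3),

$$V(\sigma)-V(\tau)=\sum_{J\succeq I}\omega_J\langle\tau(J),m[\sigma,\bar\ell](J)\rangle, \tag{11}$$

where the weights depend on $\tau$ and satisfy $\omega_I=1$ and $0\le\omega_J\le B$.

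**Step 1: small infosets.** Let $\mathcal S_t=\{J:\|\theta^{t+1}(J)\|\le E\}$. By Lemma C.1 these sets decrease with $t$. So $\{1,\dots,T\}$ splits into at most $n+1$ intervals on which $\mathcal S_t$ is constant. Define
$$h_t=\sum_{J\in\mathcal S_t}\max_a\bar m^t(J,a).$$
Each summand lies between $0$ and $\sqrt{q_J^t}+\xi_t$. Lemma C.1 also gives $\sum_{t:J\in\mathcal S_t}q_J^t\le E^2$. By the triangle inequality,

$$\Big(\sum_th_t^2\Big)^{1/2}\le2nE . \tag{12}$$

**Step 2: a hybrid profile.** Let $\tau^t$ agree with $\sigma^t$ outside $\mathcal S_t$. On $\mathcal S_t$, working from the leaves upward, let $\tau^t(J)$ be a point mass on an action that minimizes $u^{\hat\tau^t}(J,\cdot)$. By backward induction, $\tau^t$ minimizes every value $U(J)$ among the free parts that agree with $\sigma^t$ outside $\mathcal S_t$.

In (3) and (11) for the pair $(\sigma^t,\tau^t)$, the terms outside $\mathcal S_t$ vanish. Hence

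$$0\le V(\sigma^t)-V(\tau^t)\le Bh_t,\qquad 0\le u^{\hat\sigma^t}(J,a)-u^{\hat\tau^t}(J,a)\le h_t . \tag{13}$$

The second bound sums (3) over the disjoint subtrees rooted in $C(J,a)$. It implies that, for $J\notin\mathcal S_t$,

$$\big\|m[\tau^t,\bar\ell](J)-m^t(J)\big\|\le c_t:=\sqrt n\,(h_t+\xi_t). \tag{14}$$

By (12), $\sum_tc_t^2\le9n^3E^2$.

**Step 3: an update inside an interval.** Suppose $\mathcal S_t=\mathcal S_{t+1}=\mathcal S$. Let $\tau'$ equal $\tau^t$ on $\mathcal S$ and $\sigma^{t+1}$ elsewhere. The minimality of $\tau^{t+1}$ gives $V(\tau^{t+1})\le V(\tau')$.

Apply (11) to $(\tau^t,\tau')$. The terms in $\mathcal S$ vanish. For $J\notin\mathcal S$, the vector $m[\tau^t,\bar\ell](J)$ is orthogonal to $\sigma^t(J)$, and $\|\theta^{t+1}(J)\|_1>E$. So Lemma C.1 and (14) give
$$\langle\sigma^{t+1}(J),m[\tau^t,\bar\ell](J)\rangle\ge\frac{q_J^t-c_t\sqrt{q_J^t}}{\|\theta^{t+1}(J)\|_1}\ge\frac{g_J^t}{2}-\frac{c_t^2}{2E}.$$
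Since every $g_J^t\ge0$,

$$V(\tau^t)-V(\tau^{t+1})\ge\tfrac12g_I^t\,\mathbf 1[I\notin\mathcal S_t]-\frac{nBc_t^2}{2E}. \tag{15}$$

**Step 4: summation.** For the last update $t$ of an interval, apply (11) to $(\sigma^t,\sigma^{t+1})$. This gives

$$V(\sigma^t)-V(\sigma^{t+1})\ge g_I^t-nB\xi_t . \tag{16}$$

For an interval $[t_0,t_1]$, (13) gives
$$V(\sigma^{t_0})-V(\sigma^{t_1+1})\ge\big[V(\tau^{t_0})-V(\tau^{t_1})\big]-Bh_{t_1}+\big[V(\sigma^{t_1})-V(\sigma^{t_1+1})\big].$$
Insert (15) and (16), and sum over the intervals. Using $h_t\le2nE$ and $\xi_t\le E$, we obtain
$$\tfrac12\sum_{t:I\notin\mathcal S_t}g_I^t\le V(\sigma^1)-V(\sigma^{T+1})+\tfrac92n^4BE+3n(n+1)BE .$$
By (11), $V(\sigma^1)-V(\sigma^{T+1})\le nB(\max_sm^1_s+E)$. So the right-hand side is at most $12n^4B(\max_sm_s^1+E)$.

The updates with $I\in\mathcal S_t$ increase $\|\theta(I)\|$ by at most $E$ in total. By Lemma C.1, the other updates increase it by at most $48n^{9/2}B(\max_sm^1_s+E)$. Letting $E$ decrease to $(\sum_t\xi_t^2)^{1/2}$ proves the theorem. ∎

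## D Proof of Useful Lemmas

### D.1 Proof of Lemma 4.3

(a) Let $p=P(r)$ and $M=M[\hat\sigma,F_r(x)]$. By (6) and (4),
$$\|x-p\|^2\le\langle p,M\rangle=\langle p-x,M\rangle .$$
If $M_s\ge-x_s$, bound the term for $s$ by $\frac12(p_s-x_s)^2+\frac12M_s^2$. Otherwise $p_sM_s\le0$, so the term is at most $x_s|M_s|$. Hence $\|x-p\|^2\le\frac12\|x-p\|^2+R_r(\hat\sigma)^2$.

(b) With $M=M[\hat\sigma,F(x)]$, we have $\mathrm{gap}(x)=\max_y\langle y,M\rangle\le\|M^+\|_1\le\sqrt n\,R(\hat\sigma)$.

(c) For fixed $x_s\ge0$, the square root of the term for $s$ in (7) is a 1-Lipschitz function of $M_s$. So $R$ is 1-Lipschitz in $M$. Moreover, $\|M[\hat\sigma,\ell-\ell']\|\le\sqrt n\,\|\ell-\ell'\|_1\le n\|\ell-\ell'\|$. ∎

### D.2 Proof of Lemma 4.4

By (8), $\phi_I=\sum_a\min\{\hat\sigma(I,a),\varrho/x_I\}$. Therefore

$$\phi_I\ge\min\{1,\varrho/x_I\},\qquad x_I\phi_I\le|A(I)|\,\varrho . \tag{17}$$

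Let $\sigma$ be the free part of $\hat\sigma$.

(a) We have
$$y(I,a)-x(I,a)=(y_I-x_I)\hat\tau(I,a)+x_I\phi_I\big(\tau(I,a)-\sigma(I,a)\big).$$
So $|y(I,a)-x(I,a)|\le|y_I-x_I|+|A(I)|\varrho$. Summing along the path to $I$ gives $\|y-x\|_\infty\le n\varrho$. Then $y_I\phi_I\le x_I\phi_I+n\varrho\le2n\varrho$.

(b) If $x_I\le2n\varrho$, then $\phi_I\ge1/(2n)$, and the ratio defining $B$ is at most $2n$. Otherwise (a) gives $y_I\ge x_I/2$, so $y_I\phi_I\ge\varrho/2$ by (17). The ratio then equals $y_J\phi_J/(y_I\phi_I)$, which is at most $4n$.

(c) Put $\hat\sigma^*(I)=p(I)/p_I$ when $p_I>0$. On the remaining infosets, which form whole subtrees, choose best responses to $\bar\ell$ by backward induction. Then $x(\hat\sigma^*)=p$, and $U(I)$ is minimal whenever $p_I=0$. It is also minimal when $p_I>0$. Otherwise a change in the subtree of $I$ would lower $\langle\bar\ell,\cdot\rangle$, which $p$ minimizes over $\mathcal X$.

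It remains to check $\hat\sigma^*\ge\gamma$. If $x_I\le\varrho$, then $\gamma(I)=0$. Suppose $x_I>\varrho$. Lemma 4.3(a) gives $\|x-p\|\le\varrho/\sqrt2$, so
$$x_I\big(\hat\sigma(I,a)-\hat\sigma^*(I,a)\big)=x(I,a)-p(I,a)+(p_I-x_I)\hat\sigma^*(I,a)\le\sqrt2\,\|x-p\|\le\varrho .$$
Together with $\hat\sigma^*\ge0$, this is the required inequality.

(d) Let $M=M[\hat\sigma,F_r(x)]$ and $R=R_r(\hat\sigma)=\varrho/2$. Then
$$m^1(I,a)=M(I,a)-\langle\sigma(I),M(I)\rangle,\qquad M(I,a)\le R .$$
If $x_I\le\varrho$, then $\sigma(I)=\hat\sigma(I)$ and the inner product vanishes.

If $x_I>\varrho$, then (17) gives $\sigma(I,b)\le\hat\sigma(I,b)/\phi_I\le x(I,b)/\varrho$. Actions in the first sum of (7) have $|M(I,b)|\le R$, so together they contribute at most $R$ to $-\langle\sigma(I),M(I)\rangle$. Actions in the second sum contribute at most $R^2/\varrho$. Hence $m^1(I,a)\le\frac52R\le2\varrho$. ∎

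### D.3 Proof of Lemma 4.5

Run the epoch for $T$ updates, ignoring its stopping test. Take $p,\bar\ell,\hat\sigma^*$ from Lemma 4.4, and put
$$S=\sum_{t=1}^T\|x^t-p\|^2,\qquad \Theta=\max_I\|\theta^{T+1}(I)\| .$$

Since $\theta^1=0$, we have $\sum_tm^t\le\theta^{T+1}$ coordinatewise. So (6), (4) and Lemma 4.4(a,c) give
$$S\le\sum_Ip_I\phi_I\Big\langle\sigma^*(I),\sum_tm^t(I)\Big\rangle\le2n^2\varrho\,\Theta .$$
Next, $\|\ell^t-\bar\ell\|_1\le\sqrt n\,(L+1)\|x^t-p\|$. Theorem 4.2 and Lemma 4.4(b,d) therefore give $\Theta\lesssim\varrho+\sqrt S$. Combining the two bounds yields $S\lesssim\varrho^2+\varrho\sqrt S$. Hence, for every $T$,
$$S\lesssim\varrho^2,\qquad\Theta\lesssim\varrho .$$

Lemma C.1 gives $\sum_t(\max_sm^t_s)^2\le n\Theta^2$. So there is an iteration $t\le T$ at which
$$\|\ell^t-\bar\ell\|_1+\max_sm^t_s\lesssim\varrho/\sqrt T .$$
At this iteration, $\lambda:=\max_sm[\sigma^t,\bar\ell]_s$ satisfies $0\le\lambda\lesssim\varrho/\sqrt T$.

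We convert this into a bound on the unperturbed residual. Let $\bar M=M[\hat\sigma^t,\bar\ell]$, and compute values with $\bar\ell$. The number $u^{\hat\sigma^t}(I,a)$ is the value at $I$ of some behavioral profile, so it is at least $U^{\hat\sigma^*}(I)$. By (3) and Lemma 4.4(b),
$$\bar M(I,a)\le U^{\hat\sigma^t}(I)-U^{\hat\sigma^*}(I)\le4n^2\phi_I\lambda .$$
Now use (7), the identity $\langle x^t,\bar M\rangle=0$, and the bound $x^t_I\phi_I\le2n\varrho$:
$$R(\hat\sigma^t,\bar\ell)^2\le\|\bar M^+\|^2+\langle x^t,\bar M^-\rangle=\|\bar M^+\|^2+\langle x^t,\bar M^+\rangle\lesssim\lambda^2+\varrho\lambda .$$
By Lemma 4.3(c),
$$R_r(\hat\sigma^t)\le R(\hat\sigma^t,\bar\ell)+n\|\ell^t-\bar\ell\|\lesssim\varrho\,T^{-1/4}.$$
This is at most $\varrho/4$ once $T$ exceeds a polynomial in $n$ and $L$. The stopping test succeeds by then. ∎

## E Proof of Theorem 4.6

**One epoch.** Consider an epoch with $\gamma=0$, weight $\mu\le1$, first iterate $x^1=r$ and inherited regrets $\theta^1$. Let $p=P_\mu(r)$. Extend the epoch to $T_u=4^N$ updates, and put $S=\sum_{t=1}^{T_u}\|x^t-p\|^2$. By (6), (4) and (5),
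$$\mu S\le\langle p,\theta^{T_u+1}-\theta^1\rangle\le\sum_I\|p(I)\|\big(\|\theta^{T_u+1}(I)\|-\|\theta^1(I)\|\big)+\sum_I\big(\|p(I)\|\,\|\theta^1(I)\|-\langle p(I),\theta^1(I)\rangle\big).$$

The first sum is $\lesssim1+\sqrt S$, by Theorem 4.2 with $\bar\ell=F_{\mu,r}(p)$. Each term of the second sum is $2\|\theta^1(I)\|$-Lipschitz in $p(I)$. It vanishes when $p(I)$ is replaced by $r(I)$, because $r(I)$ and $\theta^1(I)$ are both nonnegative multiples of $\sigma^1(I)$. So the second sum is at most $2\|\theta^1\|\,\|r-p\|$. Multiplying by $\mu$ and solving for $\mu\sqrt S$ gives

$$\mu^2S\lesssim1+\|\theta^1\|\,\mu\|r-p\| . \tag{18}$$

Each update increases $\|\theta\|^2$ by at most $\|m^t\|^2\lesssim1$. Hence $\|\theta^1\|\lesssim\sqrt{NT_u}$ in every epoch.

**All epochs.** Let $r_j$ be the reference of epoch $j$, and let $r_{j+1}$ be its last iterate. Define
$$p_j=P_{\mu_j}(r_j),\qquad G_j=\mu_j\|r_j-p_j\|,\qquad Z_j=\mu_j\|r_{j+1}-p_j\|,\qquad\eta=\sqrt{N/T_u}.$$
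Given the past, $r_{j+1}$ is the iterate at a uniformly random index in $\{1,\dots,T_u\}$. So (18) gives $\mathbb E Z_j^2\lesssim\eta^2+\eta\,\mathbb EG_j$. With $Y_j=1+\mathbb EG_j/\eta$, Jensen's inequality yields

$$\mathbb EZ_j\le K_1\eta\sqrt{Y_j} \tag{19}$$

for a polynomial $K_1$ in $n$ and $L$.

For $j<N$, let $p'=P_{\mu_{j+1}}(p_j)$. Add the inequalities defining $p_j$ and $p'$, each tested at the other point. Monotonicity gives
$$\mu_{j+1}\|p'-p_j\|^2\le\mu_j\langle p_j-r_j,p'-p_j\rangle ,$$
so $\mu_{j+1}\|p'-p_j\|\le G_j$. The map $\mathrm{Id}-P_{\mu_{j+1}}$ is 2-Lipschitz and $\mu_{j+1}=2\mu_j$. Therefore $G_{j+1}\le G_j+4Z_j$.

By (19), $Y_{j+1}\le Y_j+4K_1\sqrt{Y_j}$, and so $\sqrt{Y_{j+1}}\le\sqrt{Y_j}+2K_1$. Since $G_0\le\sqrt{n/T_u}$, we have $Y_0\lesssim1$. Hence $Y_N\lesssim N^2$.

The definition of $p_N$ gives $\mathrm{gap}(p_N)\le\sqrt n\,G_N$. Also $\|r_{N+1}-p_N\|=Z_N$, because $\mu_N=1$. We conclude that
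$$\mathbb E[\mathrm{gap}(r_{N+1})]\lesssim\mathbb EG_N+\mathbb EZ_N\lesssim N^2\eta=\frac{N^{5/2}}{2^N}\lesssim\frac{\log^3T}{\sqrt T}.\qquad∎$$
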